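# Sharp smoothness conditions for variance function additive partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a variance function additive partial linear model, the mean and a known transform of the error scale are both additive partial linear. Fang, Lian, Liang and Ruppert (2015) obtained root-$n$ normal estimators of the linear coefficients when the additive components of the mean, of the scale, and of certain projections of the covariates have Hölder smoothness above $3/2$. We allow three separate indices $s$, $t$ and $0\le q\le t$. We assume bounded covariates, a design density bounded above and below, a smooth link, and errors with finite variance and a density that is Lipschitz near zero. We construct an estimator of the variance coefficients that does not use $s,t,q$ and is root-$n$ normal whenever $s>1/4$ and $t+q>1/2$. For a common index this replaces $3/2$ by $1/4$, which cannot be lowered. With at least two additive components, the minimax exponent is $\min(1/2,2s,t+q)$ for the variance coefficients and $\min\{t/(2t+1),2s\}$ for the additive part of the scale. For the exponential link and an unknown regular error density, a modified estimator attains the local minimax variance in two parts of the root-$n$ region: for symmetric errors, and for skewed errors when $s<1/2$ and $q=0$.

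**AMS 2000 subject classifications:** Primary 62G08; secondary 62G20, 62C20.

**Keywords and phrases:** Cross-fitting, efficiency, heteroscedasticity, minimax rate, variance function.

## 1. Introduction

Additive partial linear models combine interpretable linear effects with several nonparametric terms, each estimable at a one-dimensional rate (Stone, 1985). Their mean function is well understood. Spline estimators are studied by Liu et al. (2011) and Wang et al. (2011), and efficiency by Yu et al. (2011) and Cheng et al. (2014). Ma et al. (2006) treat heteroscedasticity as a nuisance. When the variance is itself of interest, the parametric theory of Davidian and Carroll (1987) has been extended to single-index models by Lian et al. (2015) and to additive models by Fang et al. (2015).

We study the model of the last paper, the variance function additive partial linear model (VF-APLM). The data are $n$ independent copies of $(T,Y)$, where $T=(X,Z)\in\mathbb R^d\times[0,1]^K$ and

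$$
Y=\mu(T)+\phi\{m(T)\}\epsilon,\qquad \mu=X^\top\alpha+g(Z),\qquad m=X^\top\beta+h(Z). \tag{1}
$$

Here $g=\sum_kg_k(Z_k)$ and $h=\sum_kh_k(Z_k)$ include the intercepts, and the link $\phi$ is known. The error $\epsilon$ is independent of $T$, with $E\epsilon=0$ and $E|\epsilon|=1$. The main results of Fang et al. (2015, Theorems 3 and 4) give root-$n$ normal estimators of $\alpha$ and $\beta$. They require smoothness $p>3/2$ of the $g_k$, of the $h_k$, and of weighted additive projections of $X$.

Work on simpler models suggests that less should suffice. For partial linear means and related functionals, the relevant condition is that two smoothness indices sum to more than $1/2$ (Donald and Newey, 1994; Robins et al., 2008, 2009; Liu et al., 2017; Newey and Robins, 2018). Gu et al. (2026) treat general learners for the mean. The effect of a rough mean on variance estimation was determined by Wang et al. (2008) for a fixed design and by Shen et al. (2020) for a random design. The additive results of Shen et al. for random designs concern a constant variance and independent coordinates. Aronow and Lopatto (2026) and Dobriban et al. (2026) study a constant variance under rough multivariate designs. None of these results covers $\beta$ in (1).

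Three difficulties arise at low smoothness. First, neither $\mu$ nor $m$ can be estimated at rate $o(n^{-1/4})$, and both enter the estimating equation nonlinearly. Second, when $K\ge2$, observations are too rarely close in all coordinates for differencing to remove the roughest means. Third, $E(X\mid Z)$ need not be additive, so a least squares fit with nearly $n$ knots leaves a non-negligible own-observation bias.

We address these with a second-order correction built from independent, almost unbiased spline fits. The resulting estimators attain the limits of Fang et al. for symmetric errors under $p>1/4$, and they remain valid for skewed errors. We then prove lower bounds for the rate and for the asymptotic variance.

Section 2 constructs the estimators and Section 3 states the results. Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Methods

### 2.1. Spline approximation

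Let $\mathcal A$ be the space of square-integrable additive functions of $Z$. Let $\mathcal A_J$ be the subspace whose components are constant on each of $J$ equal intervals. Adding the linear functions of $X$ gives the spaces $\mathcal V$ and $\mathcal V_J$. Choose powers of two $J_0,J$ and a step size $\tau$ with

$$
J_0\asymp n^{2/3}/\log^2n,\qquad J\asymp n/\log^5n,\qquad \tau=(\log^2n)/n .
$$

Split the sample into seven equal blocks $0,\dots,6$, discarding at most six observations. We write $\mathbb P_j$ for the average over block $j$ and $\mathbb P_n$ for the average over the sample. An estimator is set to zero if one of its steps is undefined.

Let $B(T)$ list the indicators of the $J$ intervals in each coordinate, multiplied by $\sqrt J$. For a fit in $\mathcal V_J$ we append $X$ to $B$. The *recursive fit* of a response $U$ with weight $w(T)$ is obtained by one pass through a block:

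$$
\vartheta_0=0,\qquad \vartheta_i=\vartheta_{i-1}+\tau w(T_i)B(T_i)\{U_i-B(T_i)^\top\vartheta_{i-1}\}. \tag{2}
$$

The fit is $B^\top\vartheta_i$ at the last step. It is linear in $U$, and vector responses are fitted coordinatewise. This is stochastic gradient least squares; see Bach and Moulines (2013). We use it because its expectation is almost exactly the population projection.

### 2.2. Initial estimators of the mean and the variance

Divide block 0 into five equal parts. Given a response $R$ and an increasing function $F$, we use two parts in a two-stage fit, in the spirit of Horowitz and Mammen (2004).

1. On the first part, find $\tilde\theta\in\mathcal V_{J_0}$ such that $\sum_i\{R_i-F(\tilde\theta(T_i))\}\zeta(T_i)=0$ for all $\zeta\in\mathcal V_{J_0}$. This is a convex problem.
2. On the second part, let $[R]$ be $R$ clipped at $\pm\{n/(J_0\log n)\}^{1/2}$. For each $k$ and each of the $J_0$ intervals $I$, let $c_{kI}$ solve $\sum_{i:Z_{ik}\in I}\{[R_i]-F(\tilde\theta(T_i)+c_{kI})\}=0$. Return $\tilde\theta+\sum_{k,I}c_{kI}1\{Z_k\in I\}$.

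Taking $R=Y$ and $F$ the identity gives $\hat\mu$. Taking $R=|Y-\hat\mu|$ and $F=\phi$ on the next two parts gives $\hat m$.

Put $\hat\sigma=\phi(\hat m)$, $\hat\omega=\phi'(\hat m)/\phi(\hat m)$ and $\hat\epsilon=(Y-\hat\mu)/\hat\sigma$. For a function $\xi(e)$, let $\hat E\xi$ be the average of $\xi(\hat\epsilon)$ over the fifth part. Define

$$
\hat f=\tfrac12n^{1/3}\hat E1\{|e|\le n^{-1/3}\},\qquad \hat\delta=\hat E\,\mathrm{sign}(e)-2\hat f\,\hat Ee,\qquad \hat\psi_0(e)=|e|-1-\hat\delta e .
$$

### 2.3. Bias-corrected estimators

Let $U=(U_1,U_2)^\top$, where

$$
U_1=Y-\hat\mu,\qquad U_2=\frac{\hat\psi_0(\hat\epsilon)}{\hat\omega},\qquad\text{and let}\quad \hat\Omega=\mathrm{diag}\Big\{\frac{\hat f}{\phi(\hat m)\phi'(\hat m)},\ \frac{\phi''(\hat m)}{2\phi'(\hat m)}\Big\}.
$$

For $j=1,2,3$, let $\check\Delta^{(j)}$ be the unweighted recursive fit of $U$ in $\mathcal V_J$ on block $j$. The corrected responses are

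$$
\tilde U_1=U_1,\qquad \tilde U_2=U_2-(2U-\check\Delta^{(2)})^\top\hat\Omega\,\check\Delta^{(1)} .
$$

Estimating a square by a product of independent fits is the multiple cross-fitting of Newey and Robins (2018). It plays the role of the second-order influence function of Robins et al. (2008).

The weights also need a correction. Let $w_1=\phi^{-2}$ and $w_2=(\phi'/\phi)^2$. For $a=1,2$ put

$$
\check w_a=w_a(\hat m)+w_a'(\hat m)\check\Delta_2^{(3)} .
$$

Let $\mathcal F_4$ and $\mathcal F_5$ be the recursive fits in $\mathcal A_J$ on blocks 4 and 5, with weight $w_a(\hat m)$. In the manner of Robinson (1988), let $\hat b_a$ solve the linear equation

$$
\mathbb P_6\big[\check w_a(X-\mathcal F_4X)\{\tilde U_a-X^\top b-\mathcal F_5(U_a-X^\top b)\}\big]=0. \tag{3}
$$

Add $\hat b_1$ and $\hat b_2$ to the coefficients of $X$ in $\hat\mu$ and $\hat m$, respectively. Averaging the results over the seven cyclic permutations of the blocks gives $\hat\alpha$ and $\hat\beta$.

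To estimate an $h$ of smoothness $t$, regress $\hat m+\tilde U_2$ by ordinary least squares on block 6. The regressors are $X$ and the additive piecewise polynomials of degree $\lfloor t\rfloor$ on $J_1\asymp n^{1/(2t+1)}$ equal intervals. Let $\hat h$ be the additive part of this fit. No other step uses a smoothness index.

### 2.4. A more efficient estimator

Suppose that $\phi=\exp$. We improve the score $\hat\psi_0$ using the data, following the ideas of adaptive estimation in Bickel (1982) and Newey (1988).

Fix a sequence $0=\chi_1,\chi_2,\dots$ in $C_c^\infty(\mathbb R)$ that is uniformly dense in $C_c(\mathbb R)$, and let $L_n=\log\log n$. The candidates are those $\chi_j$, $j\le L_n$, that are supported in $[-L_n,L_n]$ and whose derivatives of orders $0,\dots,3$ are bounded by $L_n$. Define

$$
\check E\xi=\hat E\xi-(\hat E\xi')(\hat Ee)-\{\hat E(e\xi')\}(\hat E\hat\psi_0),
$$

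$$
\hat\psi_\chi(e)=\chi(e)-\check E\chi-e\,\check E\chi'+\{1-\check E(e\chi')\}\hat\psi_0(e).
$$

Select the candidate that minimizes $\hat E\hat\psi_\chi^2$. Set $U_2=\hat\psi_\chi(\hat\epsilon)$, and define the symmetric matrix $\hat\Omega(T)$ by

$$
y^\top\hat\Omega y=\frac{y_2^2}2+\{1-\check E(e\chi')\}\frac{\hat fy_1^2}{\hat\sigma(T)^2}+\frac12\hat E\Big[\Big\{\frac{y_1}{\hat\sigma(T)}+ey_2\Big\}^2\chi''(e)\Big],
$$

with $T$ held fixed in the average. With these two changes, Section 2.3 yields $\hat\beta_{\rm eff}$.

## 3. Theoretical Results

Let $\mathcal H^s$ be the usual Hölder space on $[0,1]$. Write $\sigma=\phi(m)$ and $\omega=\phi'(m)/\phi(m)$. Let $\Gamma_a$ be the coordinatewise projection of $X$ onto $\mathcal A$ in $L^2(w_a(m)P)$, and put

$$
\tilde X_a=X-\Gamma_a(Z),\qquad Q_a=E\{w_a(m)\tilde X_a\tilde X_a^\top\},\qquad a=1,2 .
$$

Fix $s,t>0$, $q\ge0$ and a constant $L$. Our assumptions are as follows.

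- **(A1)** $|\alpha|$, $|\beta|$, $\|g_k\|_{\mathcal H^s}$ and $\|h_k\|_{\mathcal H^t}$ are at most $L$.
- **(A2)** $Z$ has a density with values in $[1/L,L]$.
- **(A3)** $|X|\le L$, and the eigenvalues of $E\,\mathrm{Var}(X\mid Z)$ are at least $1/L$.
- **(A4)** $E\epsilon^2\le L$. On $[-1/L,1/L]$, $\epsilon$ has an $L$-Lipschitz density $f\le L$.
- **(A5)** $m$ takes values in a known compact interval $\mathcal I$. On a neighborhood of $\mathcal I$, $\phi$ is $C^3$ with $\phi>0$ and $\phi'>0$.
- **(A6)** If $q>0$, the additive components of $\Gamma_1$ and $\Gamma_2$ have $\mathcal H^q$ norm at most $L$. If $q=0$, nothing is assumed.

Let $\mathcal P(s,t,q)$ be the resulting class of laws. We redefine $\phi$ outside a neighborhood of $\mathcal I$ so that $\phi'$ is bounded away from $0$ and $\infty$ on $\mathbb R$. This does not change the model. Put $\delta=E\,\mathrm{sign}(\epsilon)$ and $\psi_0(e)=|e|-1-\delta e$.

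**Theorem 1.** *Under (A1)–(A6) with $q\le\min(s,t)$,*

$$
\hat\alpha-\alpha=Q_1^{-1}\mathbb P_n(\tilde X_1\epsilon/\sigma)+O_p(J^{-s-q})+o_p(n^{-1/2}).
$$

*Hence $\sqrt n(\hat\alpha-\alpha)\to N(0,E\epsilon^2\,Q_1^{-1})$ if $s+q>1/2$. Uniformly over $\mathcal P(s,t,q)$, $|\hat\alpha-\alpha|=O_p(n^{-1/2}+J^{-s-q})$.*

**Theorem 2.** *Under (A1)–(A6) with $q\le t$,*

$$
\hat\beta-\beta=Q_2^{-1}\mathbb P_n\{\omega\tilde X_2\psi_0(\epsilon)\}+O_p(J^{-2s}+J^{-t-q})+o_p(n^{-1/2}).
$$

*Hence $\sqrt n(\hat\beta-\beta)\to N(0,E\psi_0^2(\epsilon)\,Q_2^{-1})$ if $s>1/4$ and $t+q>1/2$. Uniformly over $\mathcal P(s,t,q)$,*

$$
|\hat\beta-\beta|=O_p(n^{-1/2}+J^{-2s}+J^{-t-q}),\qquad \|\hat h-h\|_2=O_p(n^{-t/(2t+1)}+J^{-2s}).
$$

*Only the part of (A6) concerning $\Gamma_2$ is used.*

Since $J\asymp n/\log^5n$, these rates have the exponents

$$
\kappa_\alpha=\min(\tfrac12,s+q),\qquad \kappa_\beta=\min(\tfrac12,2s,t+q),\qquad \kappa_h=\min\{\tfrac t{2t+1},2s\}.
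$$

**Theorem 3.** *Let $\phi$ be $C^\infty$ near an interior point of $\mathcal I$, and let $L$ be large enough, depending on $d$ and $\mathcal I$.*

*(i) If $K\ge2$, then for $\theta\in\{\alpha,\beta,h\}$ and every $\kappa>\kappa_\theta$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\sup_{P\in\mathcal P(s,t,q)}P(\|\tilde\theta-\theta\|\ge n^{-\kappa})\ge\tfrac12 . \tag{4}
$$

*The norm is Euclidean for $\alpha,\beta$ and that of $L^2[0,1]^K$ for $h$.*

*(ii) If $K=1$, then (4) holds with some $\kappa<1/2$ for $\alpha$ when $s+q<1/2$, and for $\beta$ when $t+q<1/2$.*

*Both statements hold even if $\epsilon$ is known to be Gaussian.*

The efficiency result needs further conditions on the error.

- **(A7)** $E|\epsilon|^3<\infty$, and $\epsilon$ has an absolutely continuous density $f$ on $\mathbb R$. The scores $\ell_1=-f'/f$ and $\ell_2=-1-ef'/f$ have a finite information matrix $I=E(\ell\ell^\top)$, where $\ell=(\ell_1,\ell_2)^\top$.
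- **(A8)** $f>0$, and $\|f(\cdot-y)/f-1-y\ell_1\|_{L^2(f)}=O(y^2)$ as $y\to0$.

Given $P$, let $\mathcal N_\varrho$ consist of the laws of the form (1) with the same $\alpha$ and $f$ that satisfy three conditions:

- their design density relative to that of $P$ lies in $[1-\varrho,1+\varrho]$;
- their $\beta$, $g_k$ and $h_k$ are within $\varrho$ of those of $P$, in the norms of (A1);
- if $q>0$, the components of their $\Gamma_2$ are within $\varrho$ of those of $P$ in $\mathcal H^q$.

**Theorem 4.** *Let $\phi=\exp$, $q\le t$, $s>1/4$ and $t+q>1/2$. Let $P$ satisfy (A1)–(A7), and put $V=(I^{-1})_{22}Q_2^{-1}$.*

*(i) Under $P_n=P$, and under every sequence $P_n\in\mathcal N_{\varrho_n}$ with $\varrho_n\to0$,*

$$
\sqrt n\{\hat\beta_{\rm eff}-\beta(P_n)\}\to N(0,V).
$$

*(ii) Suppose either that $I_{12}=0$, or that $q=0$, $s<1/2$ and (A8) holds. Then for every $\varrho>0$, every estimator $\tilde\beta$ and every bounded continuous bowl-shaped loss $l$,*

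$$
\liminf_{n\to\infty}\sup_{P'\in\mathcal N_\varrho}E_{P'}\,l\big(\sqrt n\{\tilde\beta-\beta(P')\}\big)\ge E\,l\{N(0,V)\}.
$$

**Remark 1.** Fang et al. (2015) take $s=t=q=p>3/2$. Theorems 1 and 2 need only $p>1/4$. By Theorem 3, for every $K\ge1$, neither coefficient is uniformly root-$n$ estimable when $p<1/4$. If $s,t>1/2$, the smoothness assumption on the projections can be dropped altogether. In return, we ask for a third derivative of $\phi$, a bounded $X$, a known $\mathcal I$ and (A4), which that paper does not list.

**Remark 2.** The covariance in Theorem 1 is the slope block of that in Theorem 3 of Fang et al. When $\delta=0$, the same relation holds between our Theorem 2 and their Theorem 4. When $\delta\ne0$, their expansion discards the effect of estimating $g$ through their (A.21). That step appears to need an orthogonality that their assumptions do not supply, so we compare only at $\delta=0$. The term $-\delta e$ in $\psi_0$ removes the first-order effect of the mean for any error law satisfying (A4).

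**Remark 3.** Symmetric errors have $I_{12}=0$. The lower bound in Theorem 4 then holds even if $\mu$ and $f$ are known, so not knowing them costs nothing. For Gaussian errors the variance factor is $1/2$, against $\pi/2-1$ for the weighted absolute-residual estimator. For skewed errors, the least favorable change of the mean is generally not additive partial linear. The proof shows that rough additive means can imitate it when $s<1/2$.

**Remark 4.** With one covariate, a random design permits faster estimation of the variance function than a fixed design when $s<t/(4t+2)$ (Shen et al., 2020). For $K\ge2$ under (A2), the exponent $\kappa_h$ is the fixed-design exponent of Wang et al. (2008), so this polynomial gain disappears.

## 4. Discussion

The two sets of coefficients in a VF-APLM react differently to a rough mean. For example, when $q=0$ and $1/4<s<1/2<t$, the variance coefficients are root-$n$ estimable although the mean coefficients are not.

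Our upper and lower rates agree in their exponents, and we have not determined the factors $n^{o(1)}$ between them. In particular, exact root-$n$ consistency on the boundaries $s=1/4$ and $t+q=1/2$ is undecided. We also leave open the exponents below $1/2$ when $K=1$, the general case $q>t$, and the optimal variance outside the cases of Theorem 4.

The results concern the new estimators, not those of Fang et al. The sample splits and logarithmic factors were chosen to simplify the proofs, and we make no claim about finite-sample performance.

## Appendix

Constants $c,C>0$ depend only on the model class, unless stated otherwise. Norms are taken under $P$, and an $O(\cdot)$ bound on a function of $T$ is a bound in supremum norm.

Replacing a smoothness index above one by one changes the stated remainders by $o(n^{-1/2})$. In the upper bounds we therefore assume $s,t,q\le1$, except when approximating $h$ by piecewise polynomials. Put

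$$
p=\min(s,t),\qquad r=J_0^{-p}+(J_0\log n/n)^{1/2}.
$$

The choices in Section 2.1 give

$$
r^3\le C(J^{-2p}+n^{-1/2}\log^{-3/2}n),\qquad n^{-1/2}\le Cr^2,\qquad \tau(r^2+\tau J)\le \frac C{n\log n}. \tag{A.1}
$$

### A.1. Preliminary lemmas

**Lemma 1.** *Let $\mathcal S$ be $\mathcal A$, $\mathcal V$, $\mathcal A_J$ or $\mathcal V_J$, for any $J$.*

*(i) Each $\theta\in\mathcal S$ can be written as $X^\top b+\sum_k\zeta_k(Z_k)$ with $|b|+\sum_k\|\zeta_k\|_2\le C\|\theta\|_2$.*

*(ii) Let $c\le w(T)\le C$, and let $\Pi$ be the projection onto $\mathcal S$ in $L^2(wP)$. Then $\Pi F$ and its components in (i) are bounded by $C\|F\|_\infty$.*

*Proof.* By (A3), $\|\theta\|_2^2\ge b^\top E\,\mathrm{Var}(X\mid Z)\,b\ge c|b|^2$. Hence $\|\sum_k\zeta_k\|_2\le C\|\theta\|_2$. Choose $\int\zeta_k=0$ for $k\ge2$. The components are then orthogonal under Lebesgue measure, and (A2) gives (i). In particular, $\mathcal S$ is closed.

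For (ii), let $\mathcal G_k$ be generated by $Z_k$, or by its interval when $J$ is finite. The normal equations give

$$
\zeta_k=E\Big\{w\Big(F-X^\top b-\sum_{l\ne k}\zeta_l\Big)\Bigm|\mathcal G_k\Big\}\Big/E(w\mid\mathcal G_k).
$$

By (A2), $E(|\zeta_l|\mid\mathcal G_k)\le C\|\zeta_l\|_2$ for $l\ne k$. Now apply (i). □

By (i), an orthonormal basis $(e_j)$ of $\mathcal V_{J_0}$ satisfies $\sum_je_j^2\le CJ_0$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) then shows that, on a subsample of size proportional to $n$,

$$
\text{the empirical Gram matrix of }(e_j)\text{ has all eigenvalues at least }1/2, \tag{A.2}
$$

except with probability $CJ_0e^{-cn/J_0}$. The same holds for the piecewise polynomial space of Section 2.3, with $J_1$ in place of $J_0$.

**Lemma 2.** *The vector $\Delta=(\mu-\hat\mu,m-\hat m)^\top$ satisfies $\|\Delta\|_\infty=O_p(r)$, uniformly over the class.*

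*Proof.* Let $\theta$ be $\mu$ or $m$, and suppose that $E(R^2\mid T)\le C$ and $E(R\mid T)=F(\theta)+O(r)$. This holds for $R=Y$. Once the result is known for $\hat\mu$, it holds conditionally for $R=|Y-\hat\mu|$.

Choose $\theta^*\in\mathcal V_{J_0}$ with $\theta-\theta^*=O(r)$, and use $\zeta=\tilde\theta-\theta^*$ in the first stage. By (A.2) and $F'\ge c$, $\|\zeta\|_2^2$ is at most a constant times the sum over $j$ of the squared sample means of $\{R-F(\theta^*)\}e_j$. By Bessel's inequality, this sum has expectation $O(r^2+J_0/n)$. Thus, with probability arbitrarily close to one,

$$
\zeta=X^\top b+\sum_k\zeta_k,\qquad |b|+\sum_k\|\zeta_k\|_2\le Cr,\qquad \|\zeta_k\|_\infty\le C\sqrt{J_0}\,r .
$$

Condition on this event. With probability tending to one, every interval contains at least $cn/J_0$ second-stage observations. Write $\mathrm{av}$ for the average over those with $Z_k\in I$. Since $c\le F'\le C$,

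$$
c\,|c_{kI}+\zeta_k(I)|\le|\mathrm{av}\{[R]-F(\theta)\}|+Cr+C\sum_{l\ne k}\mathrm{av}|\zeta_l| .
$$

Clipping changes $E(R\mid T)$ by $O\{(J_0\log n/n)^{1/2}\}$. Bernstein's inequality and a union bound therefore make the first term $O_p(r)$, simultaneously for all $k$ and $I$. Together with (A2), they bound each $\mathrm{av}|\zeta_l|$ by

$$
Cr\{1+(J_0\log n/n)^{1/2}+J_0^{3/2}\log n/n\}\le Cr .
$$

The returned function differs from $\theta^*$ by $X^\top b+\sum_{k,I}\{c_{kI}+\zeta_k(I)\}1\{Z_k\in I\}$, which is $O_p(r)$. □

**Lemma 3.** *Suppose that $c\le w\le C$ and $E(U^2\mid T)\le C$. Let $\mathcal FU$ be the fit (2), let $\Pi$ be the corresponding projection, and put $N=\mathcal FU-E\mathcal FU$. Then, for every $\gamma\in L^2(P)$,*

$$
E\mathcal FU=\Pi U+O(n^{-2}),\qquad \sup_TEN(T)^2\le C\tau J,\qquad E\Big(\int\gamma N\,dP\Big)^2\le C\tau\|\gamma\|_2^2 .
$$

*Proof.* Let $\Sigma=E(wBB^\top)$. By (A2), (A3) and Lemma 1(i), its nonzero eigenvalues lie in $[c,C]$. All iterates lie in its range, and $|B|^2\le CJ$. Write $\Pi U=B^\top\vartheta^*$ with $\vartheta^*$ in that range. Then

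$$
E\vartheta_i-\vartheta^*=-(\mathrm{Id}-\tau\Sigma)^i\vartheta^* .
$$

Since $\tau n=\log^2n$, the first claim follows. By Lemma 1(ii), we also have $(B^\top E\vartheta_i)^2\le C(1+Je^{-c\tau i})$.

The centered iterates satisfy $\eta_i=(\mathrm{Id}-\tau\Sigma)\eta_{i-1}+\tau\xi_i$. Here $\xi_i$ is a martingale difference whose covariance is at most $E\{w^2(U-B^\top\vartheta_{i-1})^2BB^\top\}$. Let $v_i$ be the operator norm of $\mathrm{Cov}(\vartheta_i)$. Conditioning on $T_i$ gives

$$
v_i\le(1-c\tau)^2v_{i-1}+C\tau^2\{1+Je^{-c\tau(i-1)}+Jv_{i-1}\}.
$$

As $\tau J\to0$, the last term is absorbed by the contraction. Iterating yields $v_i\le C\tau+C\tau^2Jie^{-c\tau(i-1)}$, which is $O(\tau)$ at the last step. The remaining claims follow from $|B|^2\le CJ$ and $|E(\gamma B)|\le C\|\gamma\|_2$. □

**Lemma 4.** *For an observation independent of block 0, $E(U_1\mid T)=\Delta_1$ and*

$$
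E(U_2\mid T)=\Delta_2+\Delta^\top\hat\Omega\Delta+O_p(r^3), \tag{A.3}
$$

*where the expectations are also conditional on block 0.*

*Proof.* The first identity is immediate. Write $\hat\epsilon=u+(1+v)\epsilon$, where $u=\Delta_1/\hat\sigma$ and $v=\sigma/\hat\sigma-1$ are $O_p(r)$. By (A4),

$$
E\,\mathrm{sign}(\epsilon+y)=\delta+2f(0)y+O(y^2),\qquad E|\epsilon+y|=1+\delta y+f(0)y^2+O(|y|^3).
$$

The estimator $\hat f$ has bias $O(r+n^{-1/3})$ and standard deviation $O(n^{-1/3})$, so $\hat f=f(0)+O_p(r)$. Moreover,

$$
\hat Ee=Eu+O_p(n^{-1/2}),\qquad \hat E\,\mathrm{sign}(e)=\delta+2f(0)Eu+O_p(r^2).
$$

Hence $\hat\delta=\delta+O_p(r^2)$. Taking $y=u/(1+v)$ now gives

$$
E\{\hat\psi_0(\hat\epsilon)\mid T\}=v+\hat fu^2+O_p(r^3). \tag{A.4}
$$

Substitute $v=\hat\omega\Delta_2+\phi''(\hat m)\Delta_2^2/(2\hat\sigma)+O_p(r^3)$ and divide by $\hat\omega$. □

### A.2. Proof of Theorems 1 and 2

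We condition on block 0 and work on an event where Lemmas 2 and 4 hold with a fixed constant. Its probability can be made arbitrarily close to one, uniformly over the class.

Fix $a\in\{1,2\}$ and drop it from $\Gamma_a$, $\tilde X_a$ and $Q_a$. Put $w=w_a(m)$ and $\hat w=w_a(\hat m)$, and let $\Pi$ project onto $\mathcal A_J$ in $L^2(\hat wP)$. Write $\Delta_a=X^\top b_a+\zeta$ with $\zeta\in\mathcal A$. The estimation error for one arrangement of the blocks is

$$
\hat b_a-b_a=D^{-1}\mathbb P_6\Psi,\qquad D=\mathbb P_6\{\check w_a(X-\mathcal F_4X)(X-\mathcal F_5X)^\top\},
$$

where $\Psi$ is the summand of (3) at $b=b_a$. The function $\Psi$ is affine in each of five independent fits.

*Step 1: means of the factors.* Averaging over blocks 1–5 replaces each fit by its mean. By Lemma 3 we may replace that mean by the projection, at a cost $O(n^{-2})$ that we suppress. A bar denotes the result.

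Since $\hat\mu,\hat m\in\mathcal V_J$, Lemmas 1 and 4 give

$$
\Delta_1-\bar\Delta_1=O(J^{-s}),\qquad \Delta_2-\bar\Delta_2=O(J^{-t}+r^2).
$$

As $w_a$ is $C^2$, it follows that

$$
\bar w-w=O(J^{-t}+r^2),\qquad \bar w-\hat w=O(r). \tag{A.5}
$$

Let $R=E(U_a\mid T)-\Delta_a$. Let $R'$ be the same quantity for $\tilde U_a$, averaged over the fits. Both vanish for $a=1$. For $a=2$ we have $R=O(r^2)$ and

$$
\begin{aligned}
R'&=\Delta^\top\hat\Omega\Delta-(2\Delta-\bar\Delta)^\top\hat\Omega\bar\Delta+O(r^3)\\
&=(\Delta-\bar\Delta)^\top\hat\Omega(\Delta-\bar\Delta)+O(r^3)=O(J^{-2p}+r^3).
\end{aligned} \tag{A.6}
$$

The last factor of $\Psi$ has conditional mean

$$
\bar V=\rho-\Pi R+R'=O(r),\qquad \rho=\zeta-\Pi\zeta .
$$

The function $\rho$ is additive. It is $O(J^{-s})$ for $a=1$ and $O(J^{-t})$ for $a=2$.

The middle factor has mean

$$
\bar X=X-\Pi X=\tilde X+(\Gamma-\Pi\Gamma)-\Pi\tilde X .
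$$

By Lemma 1, $\tilde X$ and $\bar X$ are bounded, and $\Gamma-\Pi\Gamma=O(J^{-q})$, also when $q=0$. The definition of $\Gamma$ gives $\Pi(w\tilde X/\hat w)=0$. Therefore $\Pi\tilde X=\Pi\{(1-w/\hat w)\tilde X\}=O(r)$.

*Step 2: bias.* We have $E\Psi=E(\bar w\bar X\bar V)$. Both $\bar X$ and $\rho$ are $\hat w$-orthogonal to $\mathcal A_J$, and $E(w\tilde X\rho)=0$. Hence

$$
E(\bar w\bar X\,\Pi R)=E\{(\bar w-\hat w)\bar X\,\Pi R\}=O(r\|R\|_\infty)
$$

and

$$
\begin{aligned}
E(\bar w\bar X\rho)&=E\{(\bar w-w)\bar X\rho\}+E\{w(\Gamma-\Pi\Gamma)\rho\}-E\{(w-\hat w)(\Pi\tilde X)\rho\}\\
&=\|\rho\|_\infty\,O(J^{-t}+J^{-q}+r^2).
\end{aligned}
$$

For $a=2$, use $q\le t$, $J^{-t}\le r$, (A.6) and (A.1) to obtain

$$
E\Psi=O(J^{-2s}+J^{-t-q})+o(n^{-1/2}).
$$

For $a=1$ we have $q\le p$ and $J_0^2\ge J$, so $r^2\le C(J^{-q}+n^{-1/3})$. The term $J^{-s}n^{-1/3}$ is $o(n^{-1/2})$ if $s\ge1/4$, and is at most $J^{-s-q}$ otherwise. Thus $E\Psi=O(J^{-s-q})+o(n^{-1/2})$.

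*Step 3: variation due to the fits.* Let $N_j$ denote any coordinate of the centered fit from block $j$. For nonempty $S\subset\{1,\dots,5\}$, condition on all but one factor and apply Lemma 3. This gives

$$
E\Big(\int\gamma\prod_{j\in S}N_j\,dP\Big)^2\le C\tau(\tau J)^{|S|-1}\|\gamma\|_2^2,\qquad \sup_TE\prod_{j\in S}N_j(T)^2\le C(\tau J)^{|S|}. \tag{A.7}
$$

The difference $\int\Psi\,dP-E\Psi$ is a finite sum of such integrals with bounded $\gamma$. When $|S|=1$ we may take $\gamma=O(r)$, for the following reasons.

- For blocks 1 and 2, $\gamma$ contains the factor $2E(U\mid T)-\bar\Delta$ or $\bar\Delta$.
- For blocks 3 and 4, it contains the factor $\bar V$.
- For block 5, $\gamma=-\bar w\bar X$. Since $N_5\in\mathcal A_J$, this can be replaced by $(\hat w-\bar w)\bar X$.

By (A.1), $\int\Psi\,dP-E\Psi=O_p\{(n\log n)^{-1/2}\}$.

*Step 4: the leading term.* Let $\Psi_0=\tilde X\epsilon/\sigma$ for $a=1$ and $\Psi_0=\omega\tilde X\psi_0(\epsilon)$ for $a=2$. Then $E\Psi_0=0$. We have $|\hat\epsilon-\epsilon|\le Cr(1+|\epsilon|)$, so Step 1 and the second bound in (A.7) give

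$$
E|\Psi-\Psi_0|^2\le C(r^2+\tau J+\|\Gamma-\Pi\Gamma\|_2^2). \tag{A.8}
$$

The right side is bounded uniformly over the class. It tends to zero for each $P$, because step functions are dense in $L^2$.

Block 6 is independent of the others, so

$$
\mathbb P_6\Psi=\mathbb P_6\Psi_0+E\Psi+o_p(n^{-1/2}),
$$

and $\mathbb P_6\Psi=E\Psi+O_p(n^{-1/2})$ uniformly. By (A.5) and (A.7), $D=E(w\bar X\bar X^\top)+o_p(1)$ uniformly. This matrix is at least $cE\,\mathrm{Var}(X\mid Z)$, and it converges to $Q$ for each $P$. Averaging over the seven arrangements proves all claims about $\hat\alpha$ and $\hat\beta$.

*Step 5: the function $h$.* Let $(e_j)$ be an orthonormal basis of the regression space used for $\hat h$. Choose $m^*$ in this space with $m-m^*=O(J_1^{-t})$. By (A.2), the squared $L^2$ distance of the fit from $m^*$ is at most

$$
4\sum_j\big[\mathbb P_6\{e_j(\hat m+\tilde U_2-m^*)\}\big]^2 .
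$$

By (A.6) and Bessel's inequality, the squared means of the bracketed terms sum to $O\{(J_1^{-t}+J^{-2p}+r^3)^2\}$. By (A.7), each has variance at most $C/n+C\tau(r^2+\tau J)\le C/n$. There are $O(J_1)$ terms. Lemma 1(i), (A.1) and $J^{-2t}=o(n^{-t/(2t+1)})$ complete the proof. □

### A.3. Proof of Theorem 3

The exponents $1/2$ and $t/(2t+1)$ are classical. Take a uniform design and Gaussian errors. Then the Kullback–Leibler divergence between two samples is at most $Cn(\|\mu-\mu'\|_2^2+\|m-m'\|_2^2)$, and the two-point and hypercube arguments of Tsybakov (2009, Theorems 2.2 and 2.5, Section 2.6.1) apply. It remains to treat $2s$, $t+q$ and $s+q$ when they are below $1/2$.

We compare two mixtures, and several ingredients come from earlier work. Wang et al. (2008) and Shen et al. (2020) match Gaussian moments with bounded variables. Robins et al. (2009) perturb the design together with the regression. Aronow and Lopatto (2026) use local weights whose squares sum to one, reweight the prior to cancel a normalizing constant, and factorize over clusters. The spectral moment matching in (A.9) is related to Kong and Valiant (2018).

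Fix a small $\eta>0$ and an integer $M>1/\eta$ with $M\ge2$. In this subsection constants may depend on $M$, and $N=\lceil n^{1+\eta}\rceil$. The error is $N(0,\pi/2)$, and $m_0$ is the interior point in the statement.

**Random fields.** Let $\xi=(\xi_j,\xi_j')_{0\le j\le N}$ consist of vectors in $\mathbb R^M$. Their coordinates are i.i.d. and bounded, and have the first $M(2M+1)$ moments of $N(0,1)$. Gauss–Hermite quadrature provides such a law. With $\varsigma(x)=\cos(\pi x/2)1\{|x|<1\}$, put

$$
\mathbf u(z_1)=\sum_j\xi_j\varsigma(Nz_1-j),\qquad \mathbf v(z_2)=\sum_j\xi_j'\varsigma(Nz_2-j),\qquad S=\mathbf u+\mathbf v .
$$

The fields $\mathbf u$ and $\mathbf v$ are bounded and $CN$-Lipschitz, so their $\mathcal H^\gamma$ norms are $O(N^\gamma)$ for $\gamma\le1$. Each has identity covariance at every point.

Let $H_{\mathbf j}$ be the orthonormal Hermite polynomials on $\mathbb R^M$. The truncated Mehler kernel is

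$$
W_\lambda(\mathbf u,\mathbf v)=\sum_{|\mathbf j|\le M}\lambda^{\mathbf j}H_{\mathbf j}(\mathbf u)H_{\mathbf j}(\mathbf v),\qquad\lambda\in\mathbb R^M .
$$

Take a small $c_*>0$ and distinct $\rho_1,\dots,\rho_M\in(1,1+c_*)$. For $|\nu-1|\le c_*$, write $W^\nu$ for the kernel with $\lambda_l=\nu\rho_l-1$. If $c_*$ is small enough, then $|W^\nu-1|\le1/10$ on the range of the fields. By invertibility of the Vandermonde matrix, there are $e_1,\dots,e_M$ with

$$
\sum_le_l\rho_l=\tfrac12,\qquad \sum_le_l\rho_l^j=0\quad(2\le j\le M). \tag{A.9}
$$

**The mixtures.** Let $P_*$ be uniform on $\{-1,1\}^d\times[0,1]^K$. We will specify a function $F_\xi(T)\in[3/4,4/3]$, common to both hypotheses, and conditional densities $p^\pm_\xi(y\mid T)$.

Give $T$ the $P_*$-density $F_\xi/\mathcal Z_\xi$, where $\mathcal Z_\xi=\int F_\xi\,dP_*$. This density lies in $[1/2,2]$, so (A2) and (A3) hold. As prior, take the law of $\xi$ reweighted by $\mathcal Z_\xi^n/E\mathcal Z_\xi^n$. The mixture densities are then

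$$
E\prod_iF_\xi(T_i)p_\xi^\pm(Y_i\mid T_i)\Big/E\mathcal Z_\xi^n ,
$$

where $E$ refers to the original law of $\xi$. The two mixtures have the same design marginal.

For $k=1,2$, call observations $i,j$ adjacent in coordinate $k$ if $|Z_{ik}-Z_{jk}|<2/N$. Call the connected classes of this relation clusters. Form a bipartite multigraph whose vertices are the clusters and whose edges are the observations, each joining its two clusters. A design is *good* if every component is a tree with at most $M$ edges.

A component with more than $M$ edges contains $M+1$ observations linked by a tree of $M$ adjacencies. A component with $j\le M$ edges and a cycle has at most $j$ vertices, so spanning trees of its clusters contain at least $j$ adjacencies. Since the design density is bounded, a design fails to be good with probability $O(n^{M+1}N^{-M}+n/N)=o(1)$.

Different components depend on disjoint parts of $\xi$. Given a good design, the response density is therefore the product over components $\mathcal C$ of the normalized versions of

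$$
\Lambda^\pm_{\mathcal C}(y)=E\prod_{i\in\mathcal C}F_\xi(T_i)p^\pm_\xi(y_i\mid T_i).
$$

These two functions have the same integral, which is at least $(3/4)^M$. Hence the total variation distance between the mixtures tends to zero provided that

$$
\|\Lambda_{\mathcal C}^+-\Lambda_{\mathcal C}^-\|_1\le Cn^{-\eta(M+1)} . \tag{A.10}
$$

If the target takes one value under each hypothesis, and these values are at least $2n^{-\kappa}$ apart, (4) then follows from Le Cam's testing inequality.

**Lemma 5.** *Let $\mathcal C$ be a component of a good design, and let $|\nu_i-1|\le c_*$. There are independent centered Gaussian vectors $(S^*_{il})_{i\in\mathcal C}$, $l=1,\dots,M$, with variances at most 4, such that*

$$
E\Big\{\mathcal Q(S)\prod_{i\in\mathcal C}W^{\nu_i}(\mathbf u_i,\mathbf v_i)\Big\}=E\mathcal Q(S^*)
$$

*for every polynomial $\mathcal Q$ of degree at most $M$, and*

$$
\sum_le_l\,\mathrm{Cov}(S^*_{il},S^*_{jl})=\nu_i1\{i=j\}. \tag{A.11}
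$$

*Here a subscript $i$ denotes evaluation at $Z_i$.*

*Proof.* We prove the identity for polynomials in all the endpoint variables $(\mathbf u_i,\mathbf v_i)_{i\in\mathcal C}$. Its left side has degree at most $M(2M+1)$ in $\xi$, so we may take $\xi$ Gaussian. The clusters then carry independent Gaussian vectors.

For a standard Gaussian $\mathbf v$ and a polynomial $\mathcal Q$ of degree at most $M$, Mehler's formula gives

$$
E\{W_\lambda(\mathbf u,\mathbf v)\mathcal Q(\mathbf v)\}=E\mathcal Q\big((\lambda_lu_l+(1-\lambda_l^2)^{1/2}v_l)_l\big). \tag{A.12}
$$

Root the tree and define a new Gaussian law recursively. The root cluster keeps its original law. Along edge $i$, coordinate $l$ of the child's endpoint is $\lambda_{il}$ times that of the parent's endpoint, plus independent $N(0,1-\lambda_{il}^2)$ noise. The other variables of the child cluster follow their original conditional law given this endpoint. Every cluster thus keeps its original marginal law, and different coordinates $l$ are independent.

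Now integrate out the clusters, starting from the leaves. Gaussian conditional expectation given the endpoint does not increase the degree of a polynomial. Formula (A.12) then removes the kernel on the parent edge, again without increasing the degree. This proves the identity. It also shows that the new covariances do not depend on the root.

Clearly $\mathrm{Var}(S^*_{il})=2(1+\lambda_{il})=2\nu_i\rho_l$. Conditional means multiply along a path, with a factor $\lambda_{i'l}$ for each edge $i'$ crossed and a correlation for each move within a cluster. These correlations do not depend on $l$. For $i\ne j$ we obtain

$$
\mathrm{Cov}(S^*_{il},S^*_{jl})=c_{ij}(1+\lambda_{il})(1+\lambda_{jl})\prod_{i'}\lambda_{i'l}=c_{ij}\nu_i\nu_j\rho_l^2\prod_{i'}(\nu_{i'}\rho_l-1).
$$

The products run over the at most $M-2$ edges strictly between $i$ and $j$. The right side is a linear combination of $\rho_l^2,\dots,\rho_l^M$ with coefficients free of $l$, so (A.9) gives (A.11). □

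**The exponent $2s$.** Let $a_n=N^{-s-\eta}$, and let $e_l^\pm$ be the positive and negative parts of $e_l$. Take $\nu(T)=1+c_*X_1$ when the target is $\beta$, and $\nu(T)=1+c_*Z_1$ when it is $h$. Put

$$
F_\xi=W^{\nu(T)},\qquad \mu^\pm=a_n\sum_l(e_l^\pm)^{1/2}S_l,
$$

$$
m^+=m_0,\qquad \phi(m^-)^2=\phi(m_0)^2+\tfrac2\pi a_n^2\nu(T).
$$

Every function of $X_1\in\{-1,1\}$ is affine, so both hypotheses have the form (1). They satisfy (A1) for large $n$, and their targets are at least $ca_n^2$ apart.

Expand the Gaussian density of a component to degree $M$ in its mean vector. The remainder has $L^1(dy)$ norm at most $C(a_n|S|)^{M+1}$. By Lemma 5, $\Lambda^\pm_{\mathcal C}$ is therefore within $Ca_n^{M+1}$ of the density obtained by using $S^*$ in place of $S$ and omitting the kernels. By (A.11), these two centered Gaussian densities have the same covariance. This proves (A.10).

We must also check (A6). For the target $h$, $X$ is independent of $Z$ and the weights depend only on $Z$, so $\Gamma_1=\Gamma_2=0$.

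For the target $\beta$, we alter the design slightly. In $F_\xi$, subtract from each nonconstant $H_{\mathbf j}(\mathbf u)$ and $H_{\mathbf j}(\mathbf v)$ its integral over $[0,1]$. For small $c_*$, the result $F^\circ_\xi$ is a density in $[1/2,2]$ under which $X$ is independent of each single $Z_k$. The weights depend only on $X$, so $\Gamma_1$ and $\Gamma_2$ are constant.

To see that this change is undetectable, let $D_\xi$ be the largest absolute value of the subtracted integrals. Each integral has mean zero and changes by at most $C/N$ when one vector in $\xi$ changes. The bounded differences inequality gives $P(D_\xi>x)\le Ce^{-cNx^2}$. Moreover,

$$
|\mathcal Z_\xi-1|\le CD_\xi^2,\qquad |F_\xi^\circ-F_\xi/\mathcal Z_\xi|\le CD_\xi,\qquad E\mathcal Z_\xi^n\ge(E\mathcal Z_\xi)^n=1 .
$$

Keep the prior unchanged. By convexity, the squared Hellinger distance between the old and new mixtures is at most $CE\{nD_\xi^2e^{CnD_\xi^2}\}$, which tends to zero because $n/N\to0$. Taking $\eta$ small proves (4) for every $\kappa>2s$.

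**The exponents $t+q$ and $s+q$.** Let $G=\sum_lS_l$, $G'=\sum_le_lS_l$, $b_n=N^{-q-\eta}$ and

$$
F_\xi=W^1\exp(b_nX_1G').
$$

For the target $\beta$, take $a_n=N^{-t-\eta}$, $\mu=0$ and $m^\pm=m_0\pm a_n(G-b_nX_1)$. For the target $\alpha$, take $a_n=N^{-s-\eta}$, $m=m_0$ and $\mu^\pm=\pm a_n(G-b_nX_1)$. Then (A1) holds, and the targets are $2a_nb_n$ apart.

For the following calculation only, modify $\phi$ away from $m_0$ so that it is smooth, bounded away from $0$ and $\infty$, and has bounded derivatives. Expand $\prod_ie^{b_nX_{i1}G_i'}p^\pm_\xi(y_i\mid T_i)$ to degree $M$ in $(a_nG,b_nG')$. The remainder has $L^1(dy)$ norm at most $C\{(a_n+b_n)|S|\}^{M+1}e^{C|S|}$. By Lemma 5, we may replace $S$ by $S^*$ and omit the kernels, with an error of the order allowed in (A.10).

Under the Gaussian law, (A.11) says that $\mathrm{Cov}(G_i,G_j')=1\{i=j\}$. Tilting by $\exp(b_n\sum_iX_{i1}G_i')$ therefore shifts $G_i$ by exactly $b_nX_{i1}$. After the tilt, the vector $(G_i-b_nX_{i1})_i$ is centered Gaussian, hence symmetric. The two signs give the same density, and (A.10) follows.

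To check (A6), note that $X_2,\dots,X_d$ have projection zero. The projection of $X_1$ has the form $\gamma_1(z_1)+\gamma_2(z_2)$. For $j=0,1$, let $F_j(z_1,z_2)$ be the uniform average over $x$ of $x_1^jw_a(m)F_\xi$. Then $F_0\asymp1$ and $F_0$ is $CN$-Lipschitz.

The product $w_a(m)F_\xi$ depends on $x_1$ only through $b_nx_1$, and does so smoothly. Hence $F_1=O(b_n)$ and $F_1$ is $Cb_nN$-Lipschitz. The projection of $X_1$ equals that of $F_1/F_0$, so Lemma 1(ii) gives $\gamma_1,\gamma_2=O(b_n)$. The normal equation

$$
\gamma_1(z_1)=\int(F_1-\gamma_2F_0)\,dz_2\Big/\int F_0\,dz_2
$$

shows that $\gamma_1$ is $Cb_nN$-Lipschitz, and the same holds for $\gamma_2$. Their $\mathcal H^q$ norms are $O(b_nN^q)=o(1)$. Taking $\eta$ small completes the proof of (i).

**The case $K=1$.** Repeat the last construction without the kernel, with both $G$ and $G'$ equal to the first coordinate of $\mathbf u$. Components are now clusters. Reduce $a_n$ so that $a_nb_n=n^{-1/2+\eta/4}$, which is possible for small $\eta$. The checks of (A1) and (A6) and the Gaussian replacement are unchanged.

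After the tilt, $(G_i-b_nX_{i1})_i$ is a centered Gaussian vector plus a shift. The shift is zero for a single observation and $O(b_n)$ for a larger cluster. By symmetry and convexity, the squared Hellinger distance between the two response laws is zero in the first case and $O(a_n^2b_n^2)$ in the second. The expected number of larger clusters is $O(n^2/N)$, so the total is $O_p(n^{-\eta/2})$. This proves (ii). □

### A.4. Proof of Theorem 4

**Part (i).** Integration by parts gives $E\ell=0$ and $E(\chi\ell)=(E\chi',E\epsilon\chi')^\top$ for Lipschitz $\chi$. In particular,

$$
E(\epsilon\ell)=(1,0)^\top,\qquad E(\psi_0\ell)=(0,1)^\top,
$$

so $I$ is nonsingular. Let $\psi^*=(I^{-1}\ell)_2$. For $\chi\in L^2(f)$, define

$$
\psi_\chi=\chi-E\chi-e\,E(\chi\ell_1)+\{1-E(\chi\ell_2)\}\psi_0 .
$$

This map is continuous in $L^2(f)$ and fixes $\psi^*$. Since $E(\psi_\chi\ell)=(0,1)^\top$,

$$
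E\psi_\chi^2=(I^{-1})_{22}+E(\psi_\chi-\psi^*)^2. \tag{A.13}
$$

In the rest of this part, $\tilde O$ allows a fixed power of $L_n$, and bounds hold simultaneously over the at most $L_n$ candidates. With $u,v$ as in Lemma 4, Taylor's formula gives, for $\xi\in\{\chi,\chi',e\chi'\}$,

$$
\hat E\xi=E\xi+(E\xi')Eu+(E\epsilon\xi')Ev+\tilde O_p(r^2).
$$

Also $\hat Ee=Eu+O_p(r^2)$ and $\hat E\hat\psi_0=Ev+O_p(r^2)$. The averages of $\xi'$, $e\xi'$ and $e^j\chi''$, $j\le2$, have errors $\tilde O_p(r)$. Thus $\check E\xi=E\xi+\tilde O_p(r^2)$.

Combine this with (A.4) and a second-order expansion of $\chi(\hat\epsilon)$. The new $U_2$ and $\hat\Omega$ then satisfy

$$
E(U_2\mid T)=c_0+\Delta_2+\Delta^\top\hat\Omega\Delta+\tilde O_p(r^3),\qquad c_0=E\chi-\check E\chi=\tilde O_p(r^2).
$$

Next, $|\hat\psi_\chi(\hat\epsilon)-\psi_\chi(\epsilon)|\le\tilde O_p(r)(1+|\epsilon|)$. Since $E|\epsilon|^3<\infty$, the von Bahr–Esseen inequality shows that the sample mean of $\psi_\chi^2(\epsilon)$ has error $\tilde O_p(n^{-1/3})$. The selection criterion is therefore uniformly consistent. By (A.13) and the density of the sequence $(\chi_j)$, the selected $\psi_\chi$ tends to $\psi^*$ in $L^2(f)$, in probability.

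Now repeat Section A.2 with $w=\hat w=1$. The constant $c_0$ enters $R$, which remains $\tilde O(r^2)$. It also enters $R'$, where it contributes nothing to $E\Psi$ because $E\bar X=0$. By (A.1), the remainders in Steps 2 and 3 are $\tilde O_p\{(n\log n)^{-1/2}\}=o_p(n^{-1/2})$. With $\Psi_0=\tilde X_2\psi^*(\epsilon)$, the bound in (A.8) becomes

$$
\tilde O(r^2+\tau J)+C\|\Gamma_2-\Pi\Gamma_2\|_2^2+CE(\psi_\chi-\psi^*)^2=o_p(1).
$$

Hence

$$
\hat\beta_{\rm eff}-\beta=Q_2^{-1}\mathbb P_n\{\tilde X_2\psi^*(\epsilon)\}+o_p(n^{-1/2}).
$$

Along $P_n\in\mathcal N_{\varrho_n}$ the constants stay bounded, and $\Gamma_2(P_n)\to\Gamma_2(P)$ in $L^2$. The same expansion therefore holds under $P_n$. Lindeberg's theorem applies because $\tilde X_2$ is bounded and $f$ is fixed.

**Part (ii).** Let $\Gamma^\circ$ be a smooth additive approximation to $\Gamma_2$. Put $X^\circ=X-\Gamma^\circ$ and $\zeta=-(I_{12}/I_{11})\sigma X^\circ$. For $\theta\in\mathbb R^d$, consider the conditional law of $Y$ given $T$ with

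$$
\text{mean }\ \mu+n^{-1/2}\theta^\top\zeta,\qquad\text{log scale }\ m+n^{-1/2}\theta^\top X^\circ . \tag{A.14}
$$

Its score is $X^\circ(\ell_2-I_{12}\ell_1/I_{11})$. By (A7), this location-scale regression with bounded regressors is locally asymptotically normal, with information

$$
I^\circ=E(X^\circ X^{\circ\top})/(I^{-1})_{22}.
$$

This holds for any design law, free of $\theta$, under which $\mathbb P_n(X^\circ X^{\circ\top})\to E(X^\circ X^{\circ\top})$ in probability.

By the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), the limiting maximum risk for estimating $\theta$, maximized over finite sets of $\theta$, is at least $E\,l\{N(0,(I^\circ)^{-1})\}$. As $\Gamma^\circ\to\Gamma_2$, we have $(I^\circ)^{-1}\to V$.

It therefore suffices to approximate such an experiment, in total variation and for each fixed $\theta$, by a mixture of laws in $\mathcal N_\varrho$ with coefficient $\beta+\theta/\sqrt n$. If $I_{12}=0$, then (A.14) itself lies in $\mathcal N_\varrho$ for large $n$, and we are done.

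In the other case, use a $d$-dimensional version of the field $\mathbf u(Z_1)$ from Section A.3. Let $a_n=N^{-s-\eta}$ and $b_n=n^{-1/2}/a_n$. Since $1/4<s<1/2$, for small $\eta$ we have $b_n\to0$ and $a_n^2=o(n^{-1/2})$.

Take the design density relative to $P$ proportional to $F_\xi=1+b_n\zeta^\top\mathbf u$, and reweight the prior as before. Take the mean $\mu+a_n\theta^\top\mathbf u$ and the scale in (A.14). All these laws belong to $\mathcal N_\varrho$ for large $n$. The mixture's design law is free of $\theta$ and satisfies the convergence condition above.

Given the design, the responses in different clusters of $Z_1$ are independent. With probability tending to one, all clusters have at most $M$ points. The conditional mean of $\mathbf u_i$ is exactly $b_n\zeta(T_i)$ for a singleton, and is $O(b_n)$ in any such cluster.

Within a cluster, take as reference the law with mean $\mu$ and the scale in (A.14). Let $1+d_1$ and $1+d_2$ be the likelihood ratios of the mixture and of (A.14) with respect to this reference. Since $a_nb_n=n^{-1/2}$, (A8) gives

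$$
\|d_2\|_2=O(n^{-1/2}),\qquad \|d_1-d_2\|_2=\begin{cases}O(a_n^2)&\text{for a singleton,}\\ O(n^{-1/2})&\text{otherwise.}\end{cases}
$$

Splitting according to whether $d_2>-1/2$ bounds the squared Hellinger distance by

$$
2\|d_1-d_2\|_2^2+2\|d_1-d_2\|_2\|d_2\|_2 .
$$

This is $o(1/n)$ for each singleton and $O(1/n)$ for each of the $O_p(n^2/N)=o_p(n)$ other clusters. The sum tends to zero, which gives the required approximation. □
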